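# For which norms are normal local minimizers also relaxed local minimizers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong local minimizer of an optimal control problem for a nonconvex differential inclusion satisfies Clarke's Hamiltonian inclusion and, if normal, is also a relaxed local minimizer. Both statements fail for $W^{1,1}$ local minimizers. We determine the norms for which they hold. The inclusions considered are bounded, measurable in time and Lipschitz in the state. The norms act componentwise, lie between the uniform and Lipschitz norms, and are lower semicontinuous under uniform convergence. For each such norm, four statements about this class of problems are equivalent: the relaxation theorem, the necessity of the Hamiltonian inclusion, and the two known relations between infimum gaps and abnormality. They hold exactly when the velocity can oscillate, along any prescribed direction, by an amount that is small in the norm but not in $L^1$. For local, translation invariant norms this means only that convergence of equi-Lipschitz arcs does not force $W^{1,1}$ convergence. In particular, the four statements hold in the Zygmund norm, and in every Besov norm $B^1_{p,q}$ with $q\ge\max\{p,2\}$ except $B^1_{2,2}=W^{1,2}$. The necessary conditions and the two relations extend to problems with state constraints.

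**Key words.** differential inclusions, relaxation, Hamiltonian inclusion, infimum gap, Besov norms, state constraints

**AMS subject classifications.** 49K21, 49J45, 34A60

## 1. Introduction

We study local minimizers of the problem

$$
(P)\quad\begin{cases}\text{minimize } g(x(0),x(1))\\ \text{over absolutely continuous } x:[0,1]\to\mathbb R^n \text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ (x(0),x(1))\in C,\end{cases}
$$

where $C$ is closed and the sets $F(t,x)$ need not be convex. Solutions of the inclusion are called *state trajectories*, and they are *feasible* when they meet the endpoint constraint. The word *relaxed* indicates that $F$ has been replaced by $\operatorname{co}F$. Given a norm $X$ on arcs, a feasible state trajectory $\bar x$ is an *$X$-local minimizer* if, for some $\epsilon>0$, no feasible state trajectory with $\|x-\bar x\|_X\le\epsilon$ has lower cost.

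A feasible relaxed state trajectory is *abnormal* if it satisfies the Hamiltonian inclusion with cost multiplier zero, and *normal* otherwise. Palladino and Vinter [14] proved the following relations for $X=L^\infty$.

*Type A.* An $X$-local minimizer that is not a relaxed $X$-local minimizer is abnormal.

*Type B.* A feasible relaxed state trajectory is abnormal if its cost is strictly below the infimum cost of the feasible state trajectories in some $X$-neighborhood of it.

Two older theorems also concern the uniform norm. By the Filippov–Ważewski relaxation theorem, state trajectories are uniformly dense among relaxed ones. By a theorem of Clarke [5], $L^\infty$ local minimizers satisfy the Hamiltonian inclusion without any convexity assumption. For $X=W^{1,1}$ the situation is reversed. Vinter [21] showed that both the Hamiltonian inclusion and the Type A relation fail, the latter contrary to an assertion of Ioffe [8].

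Local minimizers are defined in [14] for an arbitrary norm, but only these two norms are examined. We ask which other norms behave like $L^\infty$ and which like $W^{1,1}$.

Hölder norms of exponent less than one give nothing new, since they induce the uniform topology on equi-Lipschitz sets. The question has content for norms that measure a full derivative, such as the Zygmund norm

$$
\|x\|_{L^\infty}+\sup_{t,s}\frac{|x(t+s)-2x(t)+x(t-s)|}{s}.
$$

The usual chattering approximations do not converge in this norm, because a single corner keeps an arc at a fixed distance from every $C^1$ arc. Nor does the penalization argument of [14] apply, since it locates its approximate minimizers only up to a uniformly small error.

We show that the four theorems nevertheless hold in the Zygmund norm. More generally, for bounded Lipschitz inclusions and the admissible norms defined in section 2, they hold or fail together, according to a test that involves only the norm (Theorem 2.1). For local, translation invariant norms, they fail exactly when the norm controls the velocities of equi-Lipschitz arcs in $L^1$ (Theorem 2.2). Within that class, the obstruction exhibited by $W^{1,1}$ is therefore the only one.

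The link between gaps and abnormality goes back to Warga [22]. It has been extended to controlled differential equations with an averaged adjoint inclusion [15], to abstract enlargements of the control class [13], and to nondegenerate multipliers [7]. Motta, Palladino and Rampazzo [11], [12] recently obtained higher order relations for impulsive extensions in the $L^1$ topology on controls. As noted in [11], Vinter's example prevents the same step for convex relaxation. We know of no earlier result for convex relaxation in a topology finer than the uniform one on equi-Lipschitz arcs that is valid for all data of the class considered here.

The proof has two parts. The first shows that normality yields a linear error bound for the relaxed problem in the $W^{1,\infty}$ norm (Proposition 5.1). A correction of this size is small in every norm under consideration. The second is a category argument in the metric of $X$. The category method is due to Cellina [3] and to De Blasi and Pianigiani [6]; see also [2]. We use it in Kirchheim's form [10], based on points of continuity. The test in Theorem 2.1 is a variant of the Plichko–Popov notion of a narrow operator [16], and its simplification in Theorem 2.2 rests on a theorem of Wolff [23].

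We write $B$ for the closed Euclidean unit ball and $d_C$ for the distance to $C$. The limiting normal cone and limiting subdifferential are denoted by $N_C$ and $\partial$; see [17], [20]. We put

$$
\|x\|_{W^{1,\infty}}=|x(0)|+\|\dot x\|_{L^\infty},\qquad (I\varphi)(t)=\int_0^t\varphi(s)\,ds .
$$

A function on $[0,1]$ belongs to VMO if its mean oscillation over intervals $J\subset[0,1]$ tends to zero uniformly as $|J|\to0$.

## 2. Conditions on the norm

The following hypotheses refer to a given relaxed state trajectory $\bar x$.

(H1) $F$ has closed values, and $F(\cdot,x)$ is measurable for each $x$.

(H2) There are positive constants $k,c,\bar\epsilon$ such that, for a.e. $t$ and all $x,x'\in\bar x(t)+\bar\epsilon B$,
$$F(t,x)\subset F(t,x')+k|x-x'|B,\qquad F(t,x)\subset cB.$$

In [14], $k$ and $c$ may be integrable functions. We take them constant because our norms need only be defined on Lipschitz arcs.

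Let $H(t,x,p)=\max_{v\in F(t,x)}p\cdot v$. A feasible relaxed state trajectory $\bar x$ is an *extremal* if there are $p\in W^{1,1}$ and $\lambda\ge0$, not both zero, such that

$$(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial_{x,p}H(t,\bar x(t),p(t))\quad\text{a.e.},$$
$$(p(0),-p(1))\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)).$$

It is *abnormal* if this is possible with $\lambda=0$, and *normal* if it is not. The inclusion gives $|\dot p|\le k|p|$, so $\bar x$ is normal whenever the right endpoint is free.

A norm $\|\cdot\|_X$ on the real Lipschitz functions on $[0,1]$ is *admissible* if it satisfies two conditions.

(X1) For some $\kappa>0$, $\ \kappa^{-1}\|x\|_{L^\infty}\le\|x\|_X\le\kappa\|x\|_{W^{1,\infty}}$.

(X2) If $x_i\to x$ uniformly and the $x_i$ are equi-Lipschitz, then $\|x\|_X\le\liminf\|x_i\|_X$.

For a vector valued arc we add the norms of the components. Arcs that are not Lipschitz are assigned norm $+\infty$.

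A sequence $\varphi_i$ is *null* if it is bounded in $L^\infty$ and $\|I\varphi_i\|_X\to0$. By (X1), null sequences tend to zero weakly$^*$ in $L^\infty$. We call $X$ *flexible* if, for every $n$ and every nonzero $v\in L^\infty([0,1];\mathbb R^n)$, there are measurable $\theta_i:[0,1]\to[-1,1]$ such that

$$\theta_iv\ \text{ is null},\qquad \theta_iv\not\to0\ \text{ in }L^1. \tag{2.1}$$

Otherwise $X$ is *rigid*. Thus $L^\infty$ is flexible, and $W^{1,p}$ is rigid for $1\le p\le\infty$.

**Theorem 2.1.** *Let $X$ be admissible. The following are equivalent, where each of* (b)–(e) *is asserted for all $n$ and all data such that* (H1) *and* (H2) *hold at $\bar x$ and $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.*

(a) *$X$ is flexible.*

(b) *Every relaxed state trajectory $\bar x$ is an $X$-limit of state trajectories with initial state $\bar x(0)$.*

(c) *Every $X$-local minimizer $\bar x$ is an extremal.*

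(d) *The Type A relation holds in $X$.*

(e) *The Type B relation holds in $X$.*

*Comments.*

(1) For $X=L^\infty$, statements (b)–(e) are the four known theorems recalled in the introduction. For stronger norms, (c) and (d) apply to more trajectories; see Claim 3.2.

(2) When $X$ is rigid, a single problem with free endpoints violates all of (b)–(e); see Claim 3.1.

(3) Ioffe's assertion was phrased with the Euler–Lagrange inclusion. That version of (d) is false for every admissible norm; see Claim 3.3.

Most norms of interest have two further properties, stated for scalar sequences. We call $X$ *local* if $\psi\varphi_i$ is null whenever $\varphi_i$ is null and $\psi\in L^\infty\cap\mathrm{VMO}$. We call $X$ *translation invariant* if $\varphi_i(\cdot-\tau)$ is null whenever $\varphi_i$ is null, all $\varphi_i$ vanish outside a compact interval $J\subset(0,1)$, and $J+\tau\subset(0,1)$.

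**Theorem 2.2.** *Let $X$ be admissible and local.*

(a) *$X$ is rigid if and only if there is a set $E\subset[0,1]$ of positive measure such that every null sequence tends to zero in $L^1(E)$.*

(b) *If $X$ is also translation invariant, it is rigid if and only if every equi-Lipschitz sequence that converges in $X$ converges in $W^{1,1}$.*

For $0<s<1/2$ and $s\le t\le1-s$, put $D_sx(t)=s^{-1}\big(x(t+s)-2x(t)+x(t-s)\big)$. The Besov norms of smoothness one, with the uniform norm as lower order term, are

$$\|x\|_{p,q}=\|x\|_{L^\infty}+[x]_{p,q},\qquad [x]_{p,q}=\Big(\int_0^{1/2}\|D_sx\|_{L^p(s,1-s)}^q\,\frac{ds}s\Big)^{1/q},$$

with a supremum when $q=\infty$. The case $p=q=\infty$ is the Zygmund norm. The norm $\|\cdot\|_{2,2}$ is equivalent to that of $W^{1,2}$ [19].

**Theorem 2.3.** *Let $1\le p\le q\le\infty$ and $q\ge2$. Then $\|\cdot\|_{p,q}$ is admissible, local and translation invariant. It is flexible if and only if $(p,q)\ne(2,2)$.*

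*Comments.*

(1) None of these norms induces the uniform topology on equi-Lipschitz sets. Indeed, the norms of $m^{-1}\sin(2\pi mt)$ stay away from zero as $m\to\infty$.

(2) For $F\equiv\{-1,1\}$ and $\bar x\equiv0$, relaxation in the Zygmund norm produces a set of measure close to $1/2$ whose densities in any two adjacent intervals of equal length almost agree. Sets of this kind go back to Kahane [9].

(3) In the stated range, $(2,2)$ is the only pair for which $B^0_{p,q}$ consists of locally integrable functions [18]. We need uniformly bounded witnesses of flexibility, and construct them directly.

(4) Locality cannot be omitted from Theorem 2.2(a). The admissible norm $\|x\|_{L^\infty}+\int_0^{1/2}|\dot x(t)-\dot x(t+\frac12)|\,dt$ violates (2.1) for $v=1_{[0,1/2]}$. Yet $\sin(4\pi mt)$ is null, and tends to zero in $L^1(E)$ for no $E$ of positive measure.

## 3. Examples

**A problem for each rigid norm.** Suppose that $X$ is rigid, and take a nonzero $v$ for which (2.1) is impossible. Put $M=\int_0^1|v|\,dt$. There is $\epsilon_0>0$ such that

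$$|\theta|\le1,\quad \|I(\theta v)\|_X\le\epsilon_0\quad\Longrightarrow\quad\int_0^1|\theta v|\,dt\le M/2. \tag{3.1}$$

With state $(y,\alpha,z)\in\mathbb R^n\times\mathbb R\times\mathbb R$ and free endpoints, consider

$$
(E_1)\quad\begin{cases}\text{minimize } z(0)-z(1)\ \text{ subject to}\\ (\dot y,\dot\alpha,\dot z)\in\big\{(\pm v(t),0,\alpha|v(t)|),\ (0,0,-|\alpha|\,|v(t)|)\big\}.\end{cases}
$$

*Claim 3.1. Statements* (b)–(e) *of Theorem 2.1 all fail for $(E_1)$.*

A state trajectory has $\alpha$ constant and $\dot y=uv$, with $u$ measurable and valued in $\{-1,0,1\}$. By (X1), $\|I(uv)\|_X\le(1+\kappa^2)\|y\|_X$. So in some $X$-ball about the zero arc, (3.1) gives $M_1:=\int|uv|\,dt\le M/2$. The cost there is

$$-\alpha M_1+|\alpha|(M-M_1)\ge0 .$$

Hence zero is an $X$-local minimizer.

For $\alpha>0$ the arc $x^\alpha=(0,\alpha,\alpha I|v|)$ is a relaxed state trajectory of cost $-\alpha M$, and $\|x^\alpha\|_X\to0$ as $\alpha\downarrow0$. All relaxed state trajectories are normal. Thus (d) fails at zero, and (b) and (e) fail at $x^\alpha$ for small $\alpha$.

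If zero were an extremal we could take $\lambda=1$. Then $p_z\equiv1$ and $p_\alpha(0)=p_\alpha(1)=0$. For $p_z>0$ the Hamiltonian is $|p_y\cdot v|+p_z\alpha|v|$, so $-\dot p_\alpha=|v|$. This is impossible, and (c) fails. $\square$

For $X=W^{1,1}$ one can take $v\equiv1$, which recovers the conclusions of [21].

**Local minimizers that are not strong.** Suppose that $X$ does not induce the uniform topology on equi-Lipschitz sets. Then there are $\epsilon>0$ and scalar arcs $y_j$ with $|\dot y_j|\le1$, $y_j\to0$ uniformly and $\|y_j\|_X>\epsilon$.

*Claim 3.2. For such an admissible $X$, some problem satisfying* (H1) *and* (H2) *has a normal $X$-local minimizer that is not an $L^\infty$ local minimizer.*

By (X1) and (X2), the set $\{y:|\dot y|\le1,\ \|y\|_X\le\epsilon\}$ is compact in the uniform norm. Its $L^1$ distance $\eta_j$ from $y_j$ is therefore positive. The functions $\chi_j(\alpha)=(2^{-j-2}-|\alpha-2^{-j}|)^+$ have disjoint supports. With free endpoints, minimize $z(1)-z(0)$ subject to

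$$\dot y\in\{-1,0,1\},\qquad\dot\alpha=0,\qquad\dot z=\sum_j\chi_j(\alpha)\big(|y-y_j(t)|-\eta_j\big).$$

The cost is nonnegative when $\|y\|_X\le\epsilon$, so zero is an $X$-local minimizer. The relaxed state trajectories with $y=y_j$, $\alpha=2^{-j}$, $z(0)=0$ have negative cost and tend uniformly to zero. The classical relaxation theorem completes the argument. $\square$

**The Euler–Lagrange inclusion.** Here the Hamiltonian inclusion is replaced by

$$\dot p(t)\in\operatorname{co}\{r:(r,p(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}.$$

Consider

$$
(E_2)\quad\begin{cases}\text{minimize } x_3(1)-x_4(1)^3/3\ \text{ subject to}\\ \dot x\in\big\{\big(u,\ x_1^2+(1-u^2)(x_1+x_4),\ x_1^2,\ 0\big):u=-1,0,1\big\},\\ x_1(0)=x_2(0)=x_3(0)=x_2(1)=0.\end{cases}
$$

*Claim 3.3. The zero arc is a global minimizer of $(E_2)$ and has no Euler–Lagrange multiplier with $\lambda=0$. It is not a relaxed $X$-local minimizer for any admissible $X$.*

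Take a feasible state trajectory with $x_4\equiv\alpha$. If $\alpha\le0$, its cost is nonnegative. Let $\alpha>0$. If $x_1>-\alpha$ throughout, then $\dot x_2\ge0$, and $x_2(1)=0$ forces $x_1\equiv0$ and $u^2=1$ a.e. This contradicts $\dot x_1=u$. So $x_1$ reaches $-\alpha$, and $|\dot x_1|\le1$ gives $\int x_1^2\,dt\ge\alpha^3/3$. The cost is again nonnegative.

On the other hand, the constant arcs $(0,0,0,\alpha)$ are feasible relaxed state trajectories of cost $-\alpha^3/3$.

Near $(0,0)$ the graph of $F$ consists of the branch $u=0$ alone. The Euler–Lagrange inclusion therefore reads $\dot p_1=\dot p_4=-p_2$, $\dot p_2=\dot p_3=0$. With $\lambda=0$, transversality gives $p_4(0)=p_4(1)=p_1(1)=p_3(1)=0$. Hence $p\equiv0$. $\square$

## 4. State constraints

Let $(P_S)$ denote problem $(P)$ with the additional constraint

$$h(t,x(t))\le0\quad\text{for all }t\in[0,1],$$

which now forms part of feasibility. We assume the following.

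(H3) On $\{(t,x):x\in\bar x(t)+\bar\epsilon B\}$, the function $h$ is upper semicontinuous, and is Lipschitz in $x$ with a constant $k_h$ independent of $t$.

As in [4], [20], let $\partial_x^>h(t,x)$ be the convex hull of the limits of gradients $\nabla_xh(t_j,x_j)$, taken along sequences $(t_j,x_j)\to(t,x)$ with $h(t_j,x_j)>0$.

A feasible relaxed state trajectory $\bar x$ is now an *extremal* if there are $p\in W^{1,1}$, $\lambda\ge0$, a finite nonnegative Borel measure $\mu$ and a Borel function $m$ such that, with $P(t)=p(t)+\int_{[0,t]}m\,d\mu$,

(i) $(p,\mu,\lambda)\ne(0,0,0)$;

(ii) $(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial_{x,p}H(t,\bar x(t),P(t))$ a.e.;

(iii) $(p(0),-P(1))\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1))$;

(iv) $m(t)\in\partial_x^>h(t,\bar x(t))$ $\mu$-a.e.

It is *abnormal* if these conditions hold with $\lambda=0$, and *normal* otherwise. The choice $h\equiv-1$ forces $\mu=0$ and returns us to section 2.

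**Theorem 4.1.** *Let $X$ be admissible and flexible, and let $\bar x$ be a feasible relaxed state trajectory for $(P_S)$ at which* (H1)–(H3) *hold. Suppose that $g$ is continuous near $(\bar x(0),\bar x(1))$ and that, for some $\epsilon>0$,*

$$g(\bar x(0),\bar x(1))\le\inf\{g(x(0),x(1)):x\text{ a feasible state trajectory},\ \|x-\bar x\|_X\le\epsilon\}. \tag{4.1}$$

(a) *If $g$ is Lipschitz near $(\bar x(0),\bar x(1))$, then $\bar x$ is an extremal.*

(b) *If $\bar x$ is not a relaxed $X$-local minimizer, then it is abnormal.*

(c) *If the inequality* (4.1) *is strict, then $\bar x$ is abnormal.*

Parts (b) and (c) come from an approximation theorem in which the cost plays no role.

**Theorem 4.2.** *Let $X$ be admissible and flexible, and let $\bar x$ be a normal feasible relaxed state trajectory for $(P_S)$ at which* (H1)–(H3) *hold. There is $\delta>0$, independent of $X$, with the following property. Every feasible relaxed state trajectory $x_0$ with $\|x_0-\bar x\|_{L^\infty}<\delta$ is an $X$-limit of feasible state trajectories $x$ for which $\dot x(t)$ is an extreme point of $\operatorname{co}F(t,x(t))$ a.e.*

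## 5. Proof of the theorems

We first prove the error bound, then Theorems 4.2, 4.1 and 2.1, and finally the two theorems about norms.

Write $G=\operatorname{co}F$. It satisfies (H1) and (H2) with the same constants, and has the same Hamiltonian as $F$. We use the following classical necessary condition.

*If $F$ is convex valued,* (H1)–(H3) *hold, and $g$ is Lipschitz near the endpoints of an $L^\infty$ local minimizer of $(P_S)$, then that minimizer is an extremal* ([20, Thm. 10.4.1]; see also [14, Thm. 4.1(a)]).

For a Lipschitz arc $y$ uniformly close to $\bar x$, and for $\eta\in\mathbb R^{2n}$, put

$$\Delta(y)=\operatorname*{ess\,sup}_t\,d_{G(t,y(t))}(\dot y(t)),\qquad \rho_\eta(y)=\max\Big\{d_C\big((y(0),y(1))+\eta\big),\ \max_th(t,y(t))\Big\}.$$

The functional $\rho_\eta$ is nonnegative and is Lipschitz in the uniform norm.

**Proposition 5.1.** *Let $\bar x$ be a normal feasible relaxed state trajectory at which* (H1)–(H3) *hold. There are $\delta\in(0,\bar\epsilon/2)$ and $K>0$ with the following property. If $\|y-\bar x\|_{L^\infty}$, $|\eta|$ and $\Delta(y)$ are at most $\delta$, then there is a relaxed state trajectory $z$ with*

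$$\rho_\eta(z)=0,\qquad\|z-y\|_{W^{1,\infty}}\le K\big(\Delta(y)+\rho_\eta(y)\big).$$

*Proof.* For small $\delta$, Filippov's theorem [1, Thm. 10.4.1] gives a relaxed state trajectory within $W^{1,\infty}$ distance $e^k\Delta(y)$ of $y$. It therefore suffices to treat the case $\Delta(y)=0$. Put

$$L=4k,\qquad R(t,r)=Lre^{Lt}.$$

Suppose that the assertion is false. Then there are relaxed state trajectories $y_i\to\bar x$ uniformly, and vectors $\eta_i\to0$, such that $\sigma_i:=\rho_{\eta_i}(y_i)\in(0,i^{-2}]$ and

$$\rho_{\eta_i}(z)>0\ \text{ for every relaxed state trajectory }z\text{ with }\|z-y_i\|_{W^{1,\infty}}\le2i(1+Le^L)\sigma_i. \tag{5.1}$$

We take $i$ large throughout, and construct an abnormal multiplier for $\bar x$.

*Step 1. An auxiliary problem.* Put $s_i=i\sigma_i$. Consider the pairs $(x,r)$ in which $r\in[0,2s_i]$ and $x$ is a relaxed state trajectory satisfying

$$|x(0)-y_i(0)|\le r,\qquad|\dot x(t)-\dot y_i(t)|\le R(t,r)\ \text{ a.e.} \tag{5.2}$$

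For such a pair $|x(t)-y_i(t)|\le re^{Lt}$, and $\rho_{\eta_i}(x)>0$ by (5.1). The set of pairs is compact for uniform convergence, because $G$ is convex valued. So some pair $(x_i,r_i)$ minimizes

$$\rho_{\eta_i}(x)+\tfrac2i|r-s_i|.$$

Comparison with $(y_i,s_i)$ gives $|r_i-s_i|\le s_i/2$. Thus $0<r_i<2s_i$, and $x_i\to\bar x$ uniformly.

Put $\gamma_i=\rho_{\eta_i}(x_i)>0$ and

$$G_i(t,x,r)=G(t,x)\cap\big(\dot y_i(t)+R(t,r)B\big).$$

Regard $r$ and $\gamma$ as additional states. Then $(x_i,r_i,\gamma_i)$ is an $L^\infty$ local minimizer for

$$
\begin{cases}\text{minimize }\max\{d_C((x(0),x(1))+\eta_i),\ \gamma(1)\}+\tfrac2i|r(1)-s_i|\\ \text{subject to }\ \dot x\in G_i(t,x,r),\quad\dot r=\dot\gamma=0,\\ h(t,x(t))-\gamma(t)\le0,\quad|x(0)-y_i(0)|\le r(0).\end{cases}\tag{5.3}
$$

*Step 2. The Hamiltonian of* (5.3). On a uniform neighborhood of $(x_i(t),r_i)$ we have $r>0$ and $|x-y_i(t)|\le2re^{Lt}$. There, by (H2), some $v_0\in G(t,x)$ satisfies $|v_0-\dot y_i(t)|\le R/2$, where $R=R(t,r)$. So $G(t,x)$ meets the interior of the ball defining $G_i$. The support function of $G_i$ is consequently the infimal convolution

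$$H_i(t,x,r,p)=\min_{q\in\mathbb R^n}\big\{H(t,x,p-q)+q\cdot\dot y_i(t)+R|q|\big\}. \tag{5.4}$$

The expression in braces is at least $p\cdot v_0+R|q|/2$. At $q=p$ it is at most $p\cdot v_0+3R|p|/2$. Every minimizing $q$ therefore satisfies $|q|\le3|p|$, and it follows that

$$|H_i(t,x,r,p)-H_i(t,x',r',p)|\le\big(4k|x-x'|+3Le^L|r-r'|\big)|p|. \tag{5.5}$$

In particular, the convex valued multifunction $G_i$ satisfies (H1) and (H2) at the minimizer.

Let $(x,r,p)$ be a point at which $H_i(t,\cdot)$ is differentiable, and fix a minimizing $q$ there. With this $q$ frozen, the expression in braces majorizes $H_i$ and agrees with it at the point. The gradient of $H_i$ is thus a Fréchet subgradient of that expression, so

$$\nabla_{x,p}H_i\in\partial_{x,p}H(t,x,p-q),\qquad\partial_rH_i=Le^{Lt}|q|\ge|q|.$$

Now $\operatorname{co}\partial H_i$ is the convex hull of the limits of gradients, and $\partial H(t,\cdot,\cdot)$ has closed graph. Hence every $(a,\beta,b)\in\operatorname{co}\partial_{x,r,p}H_i(t,x,r,p)$ has a representation as a finite convex combination

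$$(a,b)=\sum_jw_j(a_j,b_j),\qquad(a_j,b_j)\in\partial_{x,p}H(t,x,p-q_j),\qquad|q_j|\le3|p|,\qquad\sum_jw_j|q_j|\le\beta. \tag{5.6}$$

*Step 3. Multipliers.* Apply the classical necessary condition to (5.3). Denote the cost multiplier by $\lambda_i$, the measure by $\mu_i$, and the costates of $x$ and $r$ by $p_i$ and $\pi_i$. The costate of $\gamma$ is constant, and it vanishes because $\gamma(0)$ is free and does not enter the cost.

Since $\gamma_i>0$, the density associated with the state constraint has the form $(m_i,0,-1)$, with $m_i(t)\in\partial_x^>h(t,x_i(t))$ $\mu_i$-a.e. With $P_i(t)=p_i(t)+\int_{[0,t]}m_i\,d\mu_i$ and $\beta_i=-\dot\pi_i$, we have

$$(-\dot p_i,\beta_i,\dot x_i)\in\operatorname{co}\partial_{x,r,p}H_i(t,x_i,r_i,P_i)\quad\text{a.e.} \tag{5.7}$$

By (5.5) and (5.6), $|\dot p_i|\le4k|P_i|$ and $\beta_i\ge0$.

Off $C$, each subgradient of $d_C$ is a unit normal to $C$ at a nearest point [17, Ex. 8.53]. The maximum in the cost equals $\gamma_i>0$. By the max rule, its subgradients have the form $(\xi,1-|\xi|)$, where $|\xi|\le1$ and $\xi\in N_C(e)$ for some $e\in C$ nearest to $(x_i(0),x_i(1))+\eta_i$. Normals to the initial constraint in (5.3) have the form $(\zeta,-|\zeta|)$. Transversality therefore gives

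$$(p_i(0)-\zeta_i,-P_i(1))=\lambda_i\xi_i,\qquad\xi_i\in N_C(e_i),\qquad\|\mu_i\|=\lambda_i(1-|\xi_i|), \tag{5.8}$$

together with $\pi_i(0)=-|\zeta_i|$ and $|\pi_i(1)|\le2\lambda_i/i$. Here $e_i\to(\bar x(0),\bar x(1))$. Integrating $\beta_i=-\dot\pi_i$, we obtain

$$|\zeta_i|+\int_0^1\beta_i\,dt\le2\lambda_i/i. \tag{5.9}$$

If $\lambda_i=0$, then $\mu_i=0$ and $p_i(1)=0$, so $p_i\equiv0$. By (5.9), also $\pi_i\equiv0$. This contradicts nontriviality, and we may take $\lambda_i=1$.

*Step 4. Passage to the limit.* By (5.8) and Gronwall's inequality, $p_i$, $P_i$ and $\dot p_i$ are uniformly bounded. Along a subsequence,

- $p_i\to p$ uniformly and $(\dot p_i,\dot x_i)\to(\dot p,\dot{\bar x})$ weakly in $L^2$;
- $\xi_i\to\xi\in N_C(\bar x(0),\bar x(1))$;
- $\zeta_i\to0$ and $\beta_i\to0$ a.e., by (5.9);
- $\mu_i\to\mu$ and $m_i\mu_i\to m\mu$ weakly$^*$, with $m$ satisfying (iv).

The last assertion is the standard closure property [20, Prop. 9.2.1]. It applies because $\partial_x^>h$ is bounded, convex valued and has closed graph. We then have $P_i(t)\to P(t)$ at $t=1$ and at every $t$ that is not an atom of $\mu$.

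Fix $t$ at which (5.7) holds for all $i$, $\beta_i(t)\to0$ and $P_i(t)\to P(t)$. In the representation (5.6) of (5.7), the terms with $|q_j|>\beta_i(t)^{1/2}$ have total weight at most $\beta_i(t)^{1/2}$. All the terms are uniformly bounded. Upper semicontinuity of $\partial H(t,\cdot,\cdot)$ shows that the distance from $(-\dot p_i(t),\dot x_i(t))$ to the convex set $\operatorname{co}\partial_{x,p}H(t,\bar x(t),P(t))$ tends to zero. Mazur's lemma now gives (ii).

From (5.8) we get $(p(0),-P(1))=\xi$ and $|\xi|+\|\mu\|=1$. This is (iii) with $\lambda=0$. If $\mu=0$, then $|(p(0),-p(1))|=1$, so (i) holds too. Thus $\bar x$ is abnormal, a contradiction. $\square$

*Proof of Theorem 4.2.* Take $\delta$ from Proposition 5.1, and let $x_0$ be as in the theorem. By (X1), for all small $\epsilon>0$ the ball $\|x-x_0\|_X\le\epsilon$ lies in the set $\|x-\bar x\|_{L^\infty}<\delta$. Let $\mathcal M$ consist of the feasible relaxed state trajectories in this ball, with the metric of $X$.

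The space $\mathcal M$ is complete. Indeed, a Cauchy sequence $x_j$ is equi-Lipschitz and converges uniformly to a feasible relaxed state trajectory $x$. By (X2), $x\in\mathcal M$ and

$$\|x_j-x\|_X\le\liminf_l\|x_j-x_l\|_X\to0\quad\text{as }j\to\infty.$$

The functional $Q(x)=\int_0^1|\dot x|^2dt$ is bounded and lower semicontinuous on $\mathcal M$. By Baire's theorem its points of continuity are dense. Choose one, $x$, with $\|x-x_0\|_X<\epsilon$. We claim that $\dot x(t)$ is an extreme point of $G(t,x(t))$ a.e. Since such points belong to $F(t,x(t))$, this will prove the theorem.

Suppose not. The measurable, compact convex valued multifunction

$$t\mapsto\{v:\dot x(t)+v\in G(t,x(t)),\ \dot x(t)-v\in G(t,x(t))\}$$

then differs from $\{0\}$ on a set of positive measure. It has a bounded measurable selection $v\ne0$. By flexibility, after passing to a subsequence, there are $a>0$ and $\theta_i$ with $|\theta_i|\le1$ such that $\theta_iv$ is null and $\int|\theta_iv|^2dt\ge a$.

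Put $y_i=x+I(\theta_iv)$. Then $y_i\to x$ in $X$, hence uniformly, and $\dot y_i(t)\in G(t,x(t))$ a.e. Consequently $\Delta(y_i)\to0$ and $\rho_0(y_i)\to0$. Proposition 5.1 supplies feasible relaxed state trajectories $z_i$ with $\|z_i-y_i\|_{W^{1,\infty}}\to0$. By (X1), $z_i\to x$ in $X$, so $z_i\in\mathcal M$ for large $i$. Since $\theta_iv\to0$ weakly,

$$Q(z_i)=Q(x)+2\int_0^1\dot x\cdot\theta_iv\,dt+\int_0^1|\theta_iv|^2dt+o(1)\ge Q(x)+a+o(1).$$

This contradicts the continuity of $Q$ at $x$. $\square$

*Proof of Theorem 4.1.* Write $\bar g=g(\bar x(0),\bar x(1))$, and suppose that $\bar x$ is normal. By Theorem 4.2, every feasible relaxed state trajectory sufficiently close to $\bar x$ in $X$ is an $X$-limit of feasible state trajectories. By (4.1) and the continuity of $g$, its cost is at least $\bar g$. So $\bar x$ is a relaxed $X$-local minimizer. Approximating $\bar x$ itself shows that equality holds in (4.1). This proves (b) and (c).

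For (a), an abnormal trajectory is already an extremal, so we may assume that $\bar x$ is a relaxed $X$-local minimizer. Let $W$ be a closed ball about $(\bar x(0),\bar x(1))$ on which $g$ is Lipschitz. Adjoin a scalar state $b$ with $\dot b=0$, and replace $C$ by the closed set

$$C'=\{(x_0,b_0,x_1,b_1):(x_0,x_1)\in C\cap W,\ g(x_0,x_1)\le b_1,\ b_0=\bar g\}.$$

The arc $(\bar x,\bar g)$ is feasible for the enlarged system. Suppose that it is normal. Apply Proposition 5.1 with $y=(\bar x,\bar g)$ and $\eta=(0,s,0,0)$, for small $s>0$. We obtain a feasible relaxed state trajectory $z$ of cost at most $\bar g-s$, with $\|z-\bar x\|_X=O(s)$. This is impossible.

So $(\bar x,\bar g)$ is abnormal. The costate of $b$ is a constant $\lambda$, and $(p,\mu,\lambda)$ satisfies (i), (ii) and (iv). Moreover, $(p(0),-P(1),-\lambda)$ is a limiting normal to the epigraph of $g+\iota_C$ at $(\bar x(0),\bar x(1),\bar g)$, where $\iota_C$ is the indicator function of $C$. Hence $\lambda\ge0$. The sum rule for limiting and horizon subgradients [17, Thm. 8.9 and Cor. 10.9] gives (iii). $\square$

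*Proof of Theorem 2.1.* Let $X$ be flexible and take $h\equiv-1$. Statements (c)–(e) follow from Theorem 4.1. Statement (b) follows from Theorem 4.2 with $C=\{\bar x(0)\}\times\mathbb R^n$, for which $\bar x$ is normal. If $X$ is rigid, all four statements fail by Claim 3.1. $\square$

*Proof of Theorem 2.2.* (a) If such a set $E$ exists, (2.1) is impossible for $v=1_E$.

Suppose that none exists, and take a nonzero $v=(v_1,\dots,v_n)\in L^\infty$. Wolff's theorem [23] states that, for every bounded measurable $f$ on the circle, there is a nonzero $q\in H^\infty\cap\mathrm{VMO}$ with $qf\in\mathrm{VMO}$. Identify $[0,1]$ with an arc of the circle and extend $v$ by zero. Let $q_j$ correspond to $v_j$, and put

$$w=\prod_{j=1}^n|q_j|^2/\|q_j\|_{L^\infty}^2 .$$

A nonzero $H^\infty$ function is nonzero a.e., so $0<w\le1$ a.e. The bounded VMO functions form an algebra closed under conjugation, so each $wv_j$ is in VMO.

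Choose a set $E$ of positive measure on which $w|v|$ is bounded below by a positive constant. By assumption, some scalar null sequence $\varphi_i$ does not tend to zero in $L^1(E)$. We may suppose that $|\varphi_i|\le1$. Put $\theta_i=w\varphi_i$. By locality each component $(wv_j)\varphi_i$ of $\theta_iv$ is null, and $\theta_iv\not\to0$ in $L^1$. Thus $X$ is flexible.

(b) By (X1), the stated property is equivalent to the convergence of every null sequence to zero in $L^1[0,1]$. This implies rigidity.

Suppose instead that some null sequence $\varphi_i$ does not tend to zero in $L^1$. Along a subsequence, $|\varphi_i|\to f\ne0$ weakly$^*$. Let $E$ be any set of positive measure. Take density points $t_0,t_1\in(0,1)$ of $\{f>0\}$ and of $E$, respectively, and put $\tau=t_1-t_0$. Let $\psi\ge0$ be Lipschitz, equal to one near $t_0$, and supported in a sufficiently short interval. Then $(\psi\varphi_i)(\cdot-\tau)$ is null, and its $L^1(E)$ norm tends to $\int_{E-\tau}\psi f\,dt>0$. By (a), $X$ is flexible. $\square$

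*Proof of Theorem 2.3.* Below, $A$ denotes various constants independent of the sequence indices.

*Admissibility.* We have

$$D_sI\varphi(t)=\frac1s\int_t^{t+s}\varphi-\frac1s\int_{t-s}^t\varphi, \tag{5.10}$$

so $[I\varphi]_{\infty,\infty}\le2\|\varphi\|_{L^\infty}$. Extend $\varphi$ by zero. Then (5.10) is a Fourier multiplier of modulus $4\sin^2(s\xi/2)/|s\xi|$, and Plancherel's theorem gives $[I\varphi]_{2,2}\le A\|\varphi\|_{L^2}$. By Hölder's inequality,

$$[I\varphi]_{p,q}\le[I\varphi]_{q,q}\le[I\varphi]_{\infty,\infty}^{1-2/q}\,[I\varphi]_{2,2}^{2/q}\le A\,[I\varphi]_{\infty,\infty}^{1-2/q}\,\|\varphi\|_{L^2}^{2/q}. \tag{5.11}$$

This proves (X1). Fatou's lemma gives (X2).

*Locality and translation invariance.* Let $\varphi_i$ be null with $|\varphi_i|\le1$, and let $\psi\in L^\infty\cap\mathrm{VMO}$. Then $I(\psi\varphi_i)\to0$ uniformly. So, for any fixed $s_0>0$, the scales $s\ge s_0$ contribute $o(1)$ to $[I(\psi\varphi_i)]_{p,q}$.

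Let $\omega(s)$ be the supremum of the mean oscillations of $\psi$ over intervals of length at most $2s$. Subtracting the mean of $\psi$ over $[t-s,t+s]$ in (5.10), we find

$$|D_sI(\psi\varphi_i)(t)|\le\|\psi\|_{L^\infty}|D_sI\varphi_i(t)|+2\omega(s).$$

If $q=\infty$, this gives $\limsup_i[I(\psi\varphi_i)]_{p,q}\le2\omega(s_0)$. If $q<\infty$ and $\psi$ is Lipschitz, it gives the bound $As_0$. In either case we let $s_0\downarrow0$. For $q<\infty$ and general $\psi$, approximate $\psi$ in $L^2$ by uniformly bounded Lipschitz functions and use (5.11). Thus the norm is local.

A translation of the kind allowed in the definition leaves $\|D_sI\varphi_i\|_{L^p}$ unchanged for $s<s_0$, if $s_0$ is small. The remaining scales again contribute $o(1)$. Thus the norm is translation invariant.

The norm $\|\cdot\|_{2,2}$ is equivalent to the $W^{1,2}$ norm and so is rigid. In the other cases it suffices, by Theorem 2.2(b), to find a null sequence that does not tend to zero in $L^1$.

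*The case $q>2$.* We use Riesz products with imaginary coefficients, a classical device in the theory of lacunary series [24]. Fix $m$, and for $0\le j\le m$ put

$$\Pi_j(t)=\prod_{l=1}^j\big(1+\mathrm i\,m^{-1/2}\cos(2\pi4^lt)\big),\qquad\varphi_m=\operatorname{Im}\Pi_m.$$

Then $|\Pi_j|\le e^{1/2}$. The difference $d_j=\Pi_j-\Pi_{j-1}$ satisfies $|d_j|\le2m^{-1/2}$, and its frequencies have modulus in $[\frac23 4^j,\frac43 4^j]$. Bernstein's inequality for the derivative, and Bohr's inequality for the primitive of a trigonometric polynomial without low frequencies, give

$$|\dot d_j|\le A\,4^jm^{-1/2},\qquad|Id_j|\le A\,4^{-j}m^{-1/2}.$$

Hence $|D_sId_j|\le Am^{-1/2}\min\{4^js,(4^js)^{-1}\}$. Summing over $j$, we obtain $\|I\varphi_m\|_{\infty,\infty}\le Am^{-1/2}$. By (5.11), $\varphi_m$ is null for $\|\cdot\|_{p,q}$.

The coefficient of $\cos(2\pi4^jt)$ in $\varphi_m$ is $m^{-1/2}$ for $1\le j\le m$. Bessel's inequality gives $\|\varphi_m\|_{L^2}^2\ge1/2$. As the sequence is uniformly bounded, it does not tend to zero in $L^1$.

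*The case $q=2$, $p<2$.* For $1\le j\le m$ put $n_j=m2^j$. Let $f_j(t)=\sin(2\pi n_jt)$ on $J_j=[(j-1)/m,j/m]$, and $f_j=0$ elsewhere. Put $\varphi_m=\sum_jf_j$. Then $|\varphi_m|\le1$ and $\|\varphi_m\|_{L^1}=2/\pi$.

The function $f_j$ is Lipschitz with constant $2\pi n_j$. Its primitive is supported in $J_j$ and is bounded by $1/(\pi n_j)$. Using the first fact when $n_js\le1$ and the second otherwise, we get

$$\|D_sIf_j\|_{L^p}\le A\,m^{-1/p}\min\{n_js,(n_js)^{-1}\}.$$

The sum $S(s)=\sum_j\min\{n_js,(n_js)^{-1}\}$ satisfies $S\le4$ and $\int_0^\infty S(s)\,ds/s=2m$. Therefore

$$[I\varphi_m]_{p,2}^2\le A\,m^{-2/p}\int_0^\infty S(s)^2\,\frac{ds}s\le A\,m^{1-2/p}\to0.$$

Also $I\varphi_m\to0$ uniformly. So $\varphi_m$ is null, and the proof is complete. $\square$
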